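\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\word}{\mathbf{word}}
\newcommand{\nat}{\mathbf{nat}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{From One Decision Procedure to Two:\\
The Limits of Building in Arithmetic Incrementally}
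\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether decision procedures can be added to the conversion rule
of a proof assistant one at a time. Over the natural numbers, this
fails for the standard arithmetic procedures. Polynomial identities are
decidable, and so are the identities of linear arithmetic with
truncated subtraction, but the congruence they generate together is
undecidable. If bitwise conjunction is added to the second theory,
which remains decidable, then \emph{every} consistent equational theory
containing both is undecidable. Over the integers, the same
combinations are decidable. More generally, finitely many algebras on
the integers that have decidable entailment and share only the group
operations and the constant $1$ always have their identities contained
in one sound decidable theory. This positive result concerns conversion
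without hypotheses. With hypotheses, polynomial and bitwise reasoning
are incompatible over the integers too.
\end{abstract}

\section{Introduction}

In a proof assistant based on dependent types, the conversion rule
determines which equalities need no proof. A list of length $n+m$ can
be used as a list of length $m+n$ only if these two expressions are
convertible. Blanqui, Jouannaud and Strub proposed to hand such
questions over to first-order decision procedures. The result was their
Calculus of Congruent Inductive Constructions (CCIC)
\cite{bjs07,bjs08}, later followed by Coq Modulo Theory
\cite{strub10,js17}.

The meta-theory of these calculi is developed for one decidable theory.
The aim of \cite{bjs08} is wider. It describes an \emph{incremental
kernel}, to which users attach the procedures they need, each with its
own certificate checker. The authors note that the procedures will then
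have to cooperate, and refer for this to the classical combination
methods.

These methods make assumptions. Those of Pigozzi \cite{pigozzi} and of
Nelson and Oppen \cite{no79} need disjoint signatures, as do their recent
refinements \cite{tpz26}. Baader and Tinelli allow shared symbols that
behave as constructors \cite{bt02}. Ghilardi allows a locally finite
shared theory, under a compatibility condition \cite{ghilardi}.
Nicolini, Ringeissen and Rusinowitch treat extensions of abelian groups
on which a superposition calculus terminates \cite{nrr09}. Some
assumption is necessary, as shown by theories constructed for that
purpose \cite{bgnrz}.

This leaves open the first case that a user would meet. A normalizer for
polynomials and a procedure for linear arithmetic, such as Coq's tactics
\texttt{ring} and \texttt{lia}, share the addition of natural numbers.
Hilbert's tenth problem \cite{mat70} shows that one cannot decide all
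\emph{true} identities in their joint signature. But conversion need not
contain all true identities. It has to contain those of each procedure,
and to be a congruence stable under substitution. We ask whether such a
relation can be decidable.

\head{Theoretical contribution.} We prove four results.
\begin{enumerate}
\item Over $\N$, the equational theory generated by the identities of
  $0,1,+,\times$ and those of $0,1,+$ and truncated subtraction is
  undecidable, with or without division by constants
  (Theorem~\ref{t:lin}).
\item If the second signature contains division by constants and bitwise
  conjunction, its identities are still decidable. But no decidable
  equational theory contains both sets of identities, unless it contains
  $0=1$ (Theorem~\ref{t:bit}).
\item If conversion may use hypotheses from the context, as in CCIC,
  then the semiring laws and a few laws about binary digits already
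  exclude any consistent decidable conversion. This applies to $\Z$ as
  well as to $\N$ (Theorem~\ref{t:hyp}).
\item Over $\Z$ and without hypotheses, the first two combinations are
  decidable. More generally, take finitely many algebras on $\Z$ that
  share exactly $0,1,+,-$, each being the ring $\Z$ or having decidable
  entailment. Their identities lie in one decidable equational theory
  that is true in $\Z$ (Theorem~\ref{t:int} and Corollary~\ref{c:int}).
\end{enumerate}

The proofs use ideas from several places. The first one builds a grid out
of an associative product, as in the undecidability proofs for modal and
relevant logics of \cite{knss,knudstorp}, and uses the prime filter
argument of Routley and Meyer \cite{rm73}. The second and third use digit
masks in the manner of Jones and Matiyasevich \cite{jm84}. They simulate
a cellular automaton by sums and intersections of sparse sets of numbers,
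an idea of Je\.z and Okhotin \cite{jo10}. The fourth adapts the fusion of
free algebras used in \cite{bt02}.

\head{Practical contribution.} Sums, products and truncated differences
are the lengths produced by the usual operations on dependent lists. Our
first result says that no type-checker can be complete for exactly the
combination of the two procedures that handle them. The fourth gives an
algorithm for integer indices. It calls the procedures as black boxes,
except for the normalizer of polynomials, whose normal forms it uses.

\head{Methodological contribution.} Soundness of a kernel is incremental,
since equations true in the intended model have only true consequences.
Decidability is not. By the second result, it cannot in general be
restored by choosing a better combination method or a stronger
conversion.

\section{Combining Arithmetic Procedures}

We first define the theories. We then prove the three negative results,
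and finally give the algorithm for the integers.

\subsection{Theories and their joins}

\head{Equational theories.} Signatures may be infinite, but are
effectively given. An \emph{equational theory} is a set of equations
between first-order terms which is a congruence and is closed under
substitution. It is \emph{consistent} if it does not contain $0=1$. We
write $\Id(A)$ for the set of identities of an algebra $A$. We say that
$A$ has \emph{decidable entailment} if one can decide whether a given
finite set of equations implies a given equation in $A$.

\begin{definition}[Join]
The \emph{join} $E_1\vee E_2$ of two equational theories is the least
equational theory over the union of their signatures that contains both.
\end{definition}

By Birkhoff's completeness theorem, an equation is in $E_1\vee E_2$ iff
it holds in all common models of $E_1$ and $E_2$.

\head{Arithmetic.} We write $x\monus y$ for $\max(x-y,0)$, and
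$\mathrm{div}$ for the family of unary operations $\lfloor x/n\rfloor$,
$n\geq 2$. Bitwise conjunction is written $\band$. Negative integers are
read in two's complement.

\begin{definition}[Arithmetic theories]
\[
\begin{array}{l@{\qquad}l}
\Poly_\N=\Id(\N;0,1,+,\times) &
\Poly_\Z=\Id(\Z;0,1,+,-,\times)\\
\Lin_\N=\Id(\N;0,1,+,\monus,\mathrm{div}) &
\Lin_\Z=\Id(\Z;0,1,+,-,\max,\mathrm{div})\\
\Bit_\N=\Id(\N;0,1,+,\monus,\mathrm{div},\band) &
\Bit_\Z=\Id(\Z;0,1,+,-,\max,\mathrm{div},\band)
\end{array}
\]
\end{definition}

All six theories are decidable. The theories $\Poly$ are axiomatized by
the laws of commutative semirings and rings. They are also the identities
of the non-negative reals and of the reals, whose first-order theories
are decidable \cite{tarski}. The algebras defining $\Lin$ and $\Bit$ have
decidable first-order theories too, because finite automata recognize the
graphs of their operations in binary notation \cite{buchi}. So each
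theory comes with a sound decidable entailment relation, as CCIC
requires.

Numerals stand for sums of $1$'s, and $ns$ is a sum of $n$ copies of $s$.
Over $\N$, we use the abbreviations
\[
s\sqcap t=s\monus(s\monus t),\qquad
|s-t|=(s\monus t)+(t\monus s),\qquad
s\bmod n=s\monus n\lfloor s/n\rfloor ,
\]
and we write $s\leq t$ for the equation $s\monus t=0$. In $\N$, the
operation $\sqcap$ is the minimum.

\head{Models of the join.} Let $R$ be a model of $\Poly_\N\vee\Lin_\N$.
The identities $x+(y\monus x)=y+(x\monus y)$ and $x\monus(x+z)=0$ show
that $x\leq y$ iff $y=x+z$ for some $z$, and that $\leq$ is a partial
order with least element $0$. Hence $+$ and $\times$ are monotone. The
element $x\sqcap y$ is a lower bound of $x$ and $y$, and it is the
greatest one because $(z+x)\sqcap(z+y)=z+(x\sqcap y)$. Finally, every
inequality between terms of $\Lin_\N$ that is true in $\N$ holds in $R$.

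The two theories interact more than their common signature suggests.

\begin{lemma}[Product of bits]\label{l:bits}
Let $b=x\bmod 2$ and $c=y\bmod 2$. Then $b\times c=(b+c)\monus 1$ is in
$\Poly_\N\vee\Lin_\N$.
\end{lemma}

\begin{proof}
We work in a model. Put $b'=1\monus b$ and $c'=1\monus c$, so that
$b+b'=c+c'=1$. Let $p=bc$, $q=bc'$, $r=b'c$ and $s=b'c'$. Distributivity
gives $b=p+q$, $c=p+r$ and $1=p+q+r+s$. The inequality
$p\sqcap s\leq(p+q+r+s)\monus 1$ is true of all natural numbers
$p,q,r,s$. Hence $p\sqcap s=0$, and
\[
p=(p\monus s)+(p\sqcap s)=p\monus s
 =(p+q+p+r)\monus(p+q+r+s)=(b+c)\monus 1.\qedhere
\]
\end{proof}

\subsection{Products and linear arithmetic}

\head{Domino systems.} A \emph{domino system} $\cD$ is a finite non-empty
set of tiles with two binary relations $H$ and $V$. A \emph{tiling} $\tau$
assigns tiles to positions so that $(\tau(i,j),\tau(i+1,j))\in H$ and
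$(\tau(i,j),\tau(i,j+1))\in V$. We use the theorem of Gurevich and
Koryakov \cite{gk72}: no decidable set contains all systems that do not
tile the plane and avoids all systems that tile some torus $(\Z/m\Z)^2$.

\begin{definition}[Equation of a domino system]
Take variables $h$, $v$, and one variable $X_s$ for each tile $s$. Let
$W=\sum_s X_s$ and
\[
D=|hW-W|+|vW-W|
 +\sum_{(s,s')\notin H}(hX_s\sqcap X_{s'})
 +\sum_{(s,s')\notin V}(vX_s\sqcap X_{s'}).
\]
The equation $e_\cD$ is \quad $1\sqcap W^2\leq(1+h+v)\,W D$.
\end{definition}

The reader may think of $X_s$ as the set of positions carrying the tile
$s$, of the product as a convolution, and of $h$ and $v$ as the two unit
shifts. Then $D$ collects the defects of the tiling. We must recover
positions in an arbitrary model $R$ of the join.

\head{Points.} A \emph{support} is a set $r\subseteq R$ such that
$0\notin r$, and $x+y\in r$ iff $x\in r$ or $y\in r$. Supports are upward
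closed, and $R\setminus\{0\}$ is a support. A \emph{point} is a non-empty
support closed under $\sqcap$. For $a\in R$ and $f\subseteq R$, we write
$af$ for $\{ax\mid x\in f\}$. A set is \emph{directed} if it is non-empty
and contains a lower bound of any two of its elements. If $p$ is a point,
then $ap$ is directed.

\begin{lemma}\label{l:point}
Let $r$ be a support, $f$ a directed set and $a$ an element such that
$af\subseteq r$. There is a point $p\supseteq f$ such that
$ap\subseteq r$.
\end{lemma}

\begin{proof}
The set $r'=\{x\mid ax\in r\}$ is a support. Call \emph{filter} a
non-empty upward closed set that is closed under $\sqcap$. The upward
closure of $f$ is a filter included in $r'$. By Zorn's lemma, it lies in
a filter $p$ that is maximal among those included in $r'$. Suppose that
$x+y\in p$ and $x,y\notin p$. By maximality, there is $z\in p$ such that
neither $z\sqcap x$ nor $z\sqcap y$ is in $r'$. Their sum is then not in
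$r'$. But
\[
z\sqcap(x+y)\leq(z\sqcap x)+(z\sqcap y),
\]
and the left-hand side is in $p\subseteq r'$, a contradiction. So $p$ is
a point.
\end{proof}

\begin{lemma}\label{l:notile}
If $\cD$ does not tile the plane, then $e_\cD$ is in
$\Poly_\N\vee\Lin_\N$. The divisions are not needed for this.
\end{lemma}

\begin{proof}
Suppose that $e_\cD$ fails in a model $R$ for some values of the
variables. Put $Z=(1+h+v)WD$ and $c=(1\sqcap W^2)\monus Z$, so that
$c\neq 0$. By Lemma~\ref{l:point} with $a=1$ and $r=R\setminus\{0\}$,
there is a point $e$ containing $c$. We have $c\leq W^2$. We also have
$c\sqcap Z=0$, because $((1\sqcap y)\monus z)\sqcap z=0$ is true in $\N$.
So $Z\notin e$, and
\[
W^2\in e,\qquad WD,\ hWD,\ vWD\notin e .
\]
By the definition of $D$, for $a\in\{h,v\}$,
\begin{equation}\label{e:shift}
aW\leq W+D\qquad\text{and}\qquad W\leq aW+D .
\end{equation}
Call a point $p$ \emph{good} if $W\in p$ and $Wp\subseteq e$. A point $p$
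with $Wp\subseteq e$ does not contain $D$. By \eqref{e:shift}, such a
point is therefore good as soon as it contains $hW$ or $vW$. We prove
three facts.

(i) \emph{There is a good point.} Apply Lemma~\ref{l:point} to $r=e$,
$f=\{W\}$ and $a=W$.

(ii) \emph{If $p$ is good and $a\in\{h,v\}$, there is a good point
$q\supseteq ap$.} Let $x\in p$ and $x'=x\sqcap W$. Then $x'\in p$, so
$Wx'\in e$. By \eqref{e:shift}, $Wx'\leq Wax+WD$. Hence $Wax\in e$. This
shows $W(ap)\subseteq e$. Lemma~\ref{l:point} gives a point
$q\supseteq ap$ with $Wq\subseteq e$. It contains $aW$, so it is good.

(iii) \emph{If $p,q,r$ are good, $hp\subseteq q$ and $vq\subseteq r$,
there is a good point $q'$ with $vp\subseteq q'$ and $hq'\subseteq r$.}
We have $h(vp)=v(hp)\subseteq r$. Lemma~\ref{l:point} gives a point
$q'\supseteq vp$ with $hq'\subseteq r$. It contains $vW$. Let $x\in q'$
and $x'=x\sqcap vW$. Then $hx'\in r$, so $Whx'\in e$. By \eqref{e:shift},
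$Whx'\leq Wx+vWD$. Hence $Wx\in e$, and $q'$ is good.

Now fix $n$. We construct good points $p_{i,j}$ for $0\leq i,j\leq n$,
with $hp_{i,j}\subseteq p_{i+1,j}$ and $vp_{i,j}\subseteq p_{i,j+1}$.
Facts (i) and (ii) provide the bottom row $p_{0,0},\ldots,p_{n,0}$, and
then the right column $p_{n,0},\ldots,p_{n,n}$. Fact (iii) provides
$p_{i,j+1}$ from $p_{i,j}$, $p_{i+1,j}$ and $p_{i+1,j+1}$. It fills the
remaining rows from bottom to top, each from right to left.

Since $W\in p_{i,j}$, we can choose a tile $\tau(i,j)$ such that
$X_{\tau(i,j)}\in p_{i,j}$. If $s=\tau(i,j)$ and $s'=\tau(i+1,j)$, then
$hX_s\sqcap X_{s'}$ is in $p_{i+1,j}$. This point does not contain $D$, so
$(s,s')\in H$. The vertical constraint follows in the same way. Thus
$\cD$ tiles every square, and by K\H{o}nig's lemma it tiles the plane.
\end{proof}

\begin{lemma}\label{l:torus}
If $\cD$ tiles a torus, then $e_\cD$ is not in $\Poly_\N\vee\Lin_\N$.
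\end{lemma}

\begin{proof}
Let $\tau$ tile $G=(\Z/m\Z)^2$. We build a model in which $e_\cD$ fails.
It is a variant of the group semiring $\N[G]$, adjusted to allow
division.

Let $K=\Q[\omega]$, ordered by the sign of the leading coefficient, and
let $I=\omega K$. Let $\Pi$ be the ring of polynomials in $h,v$ with
rational coefficients and an integer constant term. It acts on the group
ring $I[G]$, with $h$ and $v$ translating by $(1,0)$ and $(0,1)$. This
makes $A=\Pi\oplus I[G]$ a commutative ring.

An element $(f,\varphi)$ of $A$ determines the function $\N^2\to K$ that
sends $z$ to $f_z+\varphi_{z\bmod m}$, where subscripts denote
coefficients. This identifies the additive group of $A$ with a group of
functions. They are those whose constant terms vanish at almost all $z$
and are integral at $z=0$, and whose non-constant parts are periodic
modulo $m$. This group is closed under pointwise maximum. Define
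$\lfloor a/n\rfloor$ pointwise, by Euclidean division in $\Z+I$ at $z=0$
and by exact division elsewhere. Let $R$ be the set of pointwise
non-negative elements of $A$. It is closed under $+$, $\monus$ and the
divisions.

\emph{$R$ satisfies $\Lin_\N$.} We check this at each $z$. At $z=0$, the
values lie in $\Z+I$, which is a model of Presburger arithmetic. At
$z\neq 0$, they lie in $K$, where division is exact and the constant $1$
is interpreted by $0$. This algebra is the image, under the first
projection, of the lexicographic product $K\times\Z$, which is again a
model of Presburger arithmetic. The projection is a homomorphism, so it
preserves identities.

\emph{$R$ satisfies $\Poly_\N$.} It suffices to show that $R$ is closed
under products. The ring $A$ is graded by $G$, and the homogeneous
components of an element of $R$ are in $R$. A homogeneous element of a
given degree is a pair $(f,\varphi)$ with $\varphi\in I$. It is in $R$ iff
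$\varphi>0$, or $\varphi=0$ and $f$ has non-negative coefficients. The
product of two such elements is
\[
(ff',\ \varphi\varphi'+f(1,1)\,\varphi'+f'(1,1)\,\varphi).
\]
If $\varphi,\varphi'>0$, the second component is positive, since
$\varphi\varphi'$ has the highest degree in $\omega$. If $\varphi=0$ and
$\varphi'>0$, then either $f=0$ and the product is zero, or $f(1,1)>0$ and
the second component is positive. If $\varphi=\varphi'=0$, then $ff'$ has
non-negative coefficients.

Finally, interpret $h$ and $v$ by themselves, and $X_s$ by
$\omega\sum_{\tau(g)=s}g\in I[G]$. Then $hW=vW=W$, and $D=0$ because
$\tau$ is a tiling. The function $W^2$ has constant value $m^2\omega^2$,
so $1\sqcap W^2=1\neq 0$. Hence $e_\cD$ fails.
\end{proof}

The two lemmas and the theorem of Gurevich and Koryakov give our first
result.

\begin{theorem}\label{t:lin}
The theory $\Poly_\N\vee\Lin_\N$ is undecidable. The same holds if the
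divisions are removed from the signature of $\Lin_\N$.
\end{theorem}

\subsection{Products and bitwise arithmetic}

Theorem~\ref{t:lin} uses a non-standard model, so it does not exclude a
larger theory that is decidable. We exclude this for $\Bit_\N$ by finding
counterexamples in $\N$ itself. The join proves everything that can be
checked on a fixed number of low-order bits. We therefore need systems of
equations that expose a wrong answer in finitely many bits.

\head{Guarded systems.} A term over $0,1,+,\times,\band$ is
\emph{guarded} if each occurrence of a variable lies in a subterm
$c\times s$ where $c$ is an even numeral. The operations $+$, $\times$ and
$\band$ respect congruence modulo $2^k$. Hence, for a guarded term $F$ and
tuples of natural numbers,
\begin{equation}\label{e:contract}
\ov x\equiv\ov y \pmod{2^k}\quad\text{implies}\quad
F(\ov x)\equiv F(\ov y)\pmod{2^{k+1}} .
\end{equation}

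By a \emph{machine} we mean a deterministic Turing machine with tape
squares $0,1,2,\ldots$, started on square $0$ of a blank tape, which can
halt only on square $0$, in an accepting or a rejecting state. No
decidable set contains all accepting machines and no rejecting one.

\begin{lemma}\label{l:system}
From a machine $M$ one can compute guarded terms $F_1,\ldots,F_n$ and a
term $S$, all over $0,1,+,\times,\band$ and the variables
$x_1,\ldots,x_n$, with the following property. If $M$ halts, the system
$\ov x=\ov F(\ov x)$ has a solution $\ov a\in\N^n$, and $S(\ov a)\neq 0$
iff $M$ accepts.
\end{lemma}

\begin{proof}
\emph{Cells and colours.} The \emph{content} of a square is its symbol,
together with the state if the head is there. A \emph{cell} is a pair
$(i,j)$ with $0\leq i<j$. Put $\xi=j-i-1$ and $\theta=i+j-1$, so that
$\theta=\xi+2i$. The \emph{colour} of the cell consists of $\xi\bmod 6$
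and the contents of the squares $\lfloor\xi/2\rfloor$ and
$\lceil\xi/2\rceil$ at time $\lfloor\theta/2\rfloor$. In particular, the
cell $(i,i+1)$ shows square $0$ at time $i$.

A cell has at most two \emph{neighbours}. The first is $(i,j-1)$, which
exists iff $\xi>0$ and has coordinates $\xi-1,\theta-1$. The second is
$(i-1,j)$, which exists iff $i>0$ and has coordinates $\xi+1,\theta-1$.
Their colours are different. The \emph{profile} of a cell is the set of
colours of its neighbours, with an extra mark $\ell$ when $i=0$. It is
never empty.

The profile determines the colour. Indeed, the profile $\{\ell\}$ belongs
only to $(0,1)$, which shows the initial content of square $0$. In other
profiles, the residues modulo $6$ and the mark tell which colour comes
from which neighbour, and so give $\xi\bmod 6$. If $\xi$ is odd, the
neighbours show the two required squares at the required time. If $\xi$ is
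even, they show the squares $\xi/2-1$, $\xi/2$ and $\xi/2+1$ one step
earlier, and the transition table applies. When the first neighbour is
missing, the square not shown lies off the tape. When the second is
missing, we have $\xi=\theta$, so the square not shown has not been
reached and is blank. This rule defines a map $\delta$ from profiles to
colours, computable from $M$. We extend it arbitrarily to all non-empty
sets made of colours and $\ell$.

\emph{The system.} There is a variable $P$, and a variable $X_s$ for each
possible colour $s$. Below, the factors $4$ and $8$ are numerals
multiplied with $\times$. Let
\[
C=4P^2,\qquad Y_s=(8X_sP)\band C,\qquad Y_\ell=(8P)\band C .
\]
For a non-empty set $\sigma$ made of colours and $\ell$, let $Z_\sigma$ be
the bitwise conjunction of the terms $Y_s$ for $s\in\sigma$ and the terms
$C+Y_s$ for $s\notin\sigma$, where $s$ ranges over the colours and $\ell$.
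Call a colour \emph{live} if it shows no halting state. The system is
\[
X_s=\sum_{\delta(\sigma)=s}Z_\sigma,\qquad\qquad
P=9+\sum_{s\text{ live}}\big((8X_sP)\band(8P^2)\big).
\]
Its right-hand sides are guarded. Let $S$ be the sum of the $X_s$ such that
$s$ shows the accepting state.

\emph{The solution.} Suppose that $M$ halts at time $T$, and put $m=T+1$.
From now on, cells satisfy $j\leq m$. We write numbers in base $8$, and
call the coefficient of $8^{n-1}$ the digit at \emph{position} $n$. For a
finite set $U$ of positions, let $[U]=\sum_{n\in U}8^{n-1}$. The position
of the cell $(i,j)$ is $2^i+2^j$. Take
\[
P=[\{2^0,\ldots,2^m\}],\qquad
X_s=[\{\text{positions of the cells of colour } s\}].
\]
The digit of $8[U][U']$ at position $n$ is the number of ways of writing
$n=u+u'$ with $u\in U$ and $u'\in U'$, provided all these numbers are
below $8$. So $8P^2$ has digit $2$ at the cells, digit $1$ at the positions
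$2^1,\ldots,2^{m+1}$, and digit $0$ elsewhere. Its half $C$ has digits in
$\{0,1,4,5\}$, and they are odd exactly at the cells.

For $8X_sP$, we must find the $k$ such that $n-2^k$ has exactly two ones in
binary. Suppose $n$ has $w$ ones and $2^k<n$. If bit $k$ of $n$ is set,
then $n-2^k$ has $w-1$ ones. Otherwise it has $w-1+(l-k)$ ones, where $l$
is the first set bit of $n$ above $k$. This leaves the following cases.
\begin{itemize}
\item If $w\geq 3$, there are at most three such $k$.
\item If $n=2^i+2^j$ with $i<j$, then $k=i-1$, or $k=j-1>i$. When $(i,j)$
  is a cell, the numbers $n-2^k$ are the positions of its neighbours.
\item If $n=2^j$, then $k=j-2$, and $n-2^k=2^{j-2}+2^{j-1}$.
\end{itemize}
Hence no carry occurs, and all digits of $8X_sP$ are at most $3$. At a
cell, the digit is $1$ if a neighbour has colour $s$, and $0$ otherwise.

It follows that $Y_s$ has digit $1$ at the cells whose profile contains
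$s$, and $0$ elsewhere. This also holds for $s=\ell$, since $8P$ has its
ones at the positions $2^j+1$. The digits of $C+Y_s$ are at most $6$, and
are odd exactly at the cells whose profile does not contain $s$. So
$Z_\sigma$ marks the cells of profile $\sigma$, and the equations for the
$X_s$ hold.

The number $(8X_sP)\band(8P^2)$ has digit $0$ at the cells. At a position
$2^j$ with $1\leq j\leq m+1$, it has digit $1$ iff $j\geq 2$ and the cell
$(j-2,j-1)$ has colour $s$. That cell shows square $0$ at time $j-2$, so
its colour is live iff $j\leq m$. Since $9=[\{2^0,2^1\}]$, the equation for
$P$ holds.

Finally, the cell $(T,T+1)$ shows the halting state. So $S\neq 0$ iff $M$
accepts.
\end{proof}

\head{Low-order bits.} We now show that the join eliminates products
modulo any power of two.

\begin{lemma}\label{l:mod}
For every term $s$ over $0,1,+,\times,\band$ and every $k\geq 1$, there is
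a term $s_k$ of $\Bit_\N$ such that $s\bmod 2^k=s_k$ is in
$\Poly_\N\vee\Bit_\N$.
\end{lemma}

\begin{proof}
By induction on $s$. Variables and constants are immediate. For $+$ and
$\band$, the theory $\Bit_\N$ expresses the residue of the result in terms
of the residues of the arguments. It remains to do the same for products.
Let $b_i=\lfloor(x\bmod 2^k)/2^i\rfloor\bmod 2$, with no division when
$i=0$, and define $c_j$ likewise from $y$. In $\Bit_\N$ we have
$x=\sum_{i<k}2^ib_i+2^k\lfloor x/2^k\rfloor$, and similarly for $y$. By
$\Poly_\N$, there is a term $w$ such that
$xy=\sum_{i,j<k}2^{i+j}b_ic_j+2^kw$. Lemma~\ref{l:bits} and $\Bit_\N$ now
give
\[
(xy)\bmod 2^k=\Big(\sum_{i,j<k}2^{i+j}\big((b_i+c_j)\monus 1\big)\Big)
\bmod 2^k .\qedhere
\]
\end{proof}

\begin{theorem}\label{t:bit}
Every consistent equational theory containing $\Poly_\N$ and $\Bit_\N$,
over any larger signature, is undecidable.
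\end{theorem}

\begin{proof}
Given $M$, list the equations $x_i=F_i$ and $S=0$ of Lemma~\ref{l:system}
as $l_i=r_i$, and put $d=\sum_i|l_i-r_i|$. We show that a theory $E$ as in
the statement contains $1\monus d=0$ if $M$ accepts, and does not contain
it if $M$ rejects.

Suppose that $M$ rejects. Then $d(\ov a)=0$. Every closed term of the two
signatures is equal in $E$ to its numeral. So substituting $\ov a$ in
$1\monus d=0$ would put $1=0$ in $E$.

Suppose that $M$ accepts, and choose $k$ with $0<S(\ov a)<2^k$. If natural
numbers satisfy $\ov x\equiv\ov F(\ov x)$ modulo $2^k$, then
\eqref{e:contract} gives $\ov x\equiv\ov a$ modulo $2^j$ for all $j\leq k$,
by induction on $j$. In that case $S(\ov x)\not\equiv 0$ modulo $2^k$. So
the term
\[
d_k=\sum_i|(l_i\bmod 2^k)-(r_i\bmod 2^k)|
\]
never vanishes on $\N$. By Lemma~\ref{l:mod}, $1\monus d_k$ is equal in the
join to a term of $\Bit_\N$. Since $\N$ is a model of the join, this term is
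zero on $\N$, hence equal to $0$ in $\Bit_\N$. Moreover,
$1\monus d\leq 1\monus d_k$ is an instance of an inequality of $\Lin_\N$,
obtained by replacing the $l_i$ and $r_i$ by variables. Therefore
$1\monus d=0$ is in the join, and so in $E$.
\end{proof}

\subsection{Conversion under hypotheses}

In CCIC, the procedure also receives the equations found in the context.
The relevant notion is then the following.

\begin{definition}[Entailment relation]
An \emph{entailment relation} relates finite sets of equations $\Gamma$ to
equations $e$, and satisfies two conditions. For each $\Gamma$, the set
$\{e\mid\Gamma\vdash e\}$ is a congruence containing $\Gamma$. For each
substitution $\rho$, if $\Gamma\vdash e$ and $\Delta\vdash\gamma\rho$ for
all $\gamma\in\Gamma$, then $\Delta\vdash e\rho$. The relation is
\emph{consistent} if $\emptyset\nvdash 0=1$.
\end{definition}

Consider the following \emph{digit laws}, where $i,j\in\{0,1\}$:
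\[
\begin{array}{c}
\vdash 0\band 0=0\qquad\qquad
\vdash(2x+i)\band(2y+j)=2(x\band y)+\min(i,j)\\[1mm]
2x=2y\vdash x=y\qquad\qquad 2x=2y+1\vdash 0=1
\end{array}
\]
They belong to the decidable entailment relations of bitwise arithmetic
over both $\N$ and $\Z$.

\begin{theorem}\label{t:hyp}
Every consistent entailment relation that contains the laws of commutative
semirings and the digit laws is undecidable.
\end{theorem}

\begin{proof}
Let $\Gamma$ consist of the equations $x_i=F_i$ and $S=0$ of
Lemma~\ref{l:system}. The laws reduce each closed term over
$0,1,+,\times,\band$ to its numeral. So if $M$ rejects, the instance of
$\Gamma$ at $\ov a$ is derivable without hypotheses, and
$\Gamma\nvdash 0=1$.

Suppose that $M$ accepts. Say that a term $s$ is \emph{known to $k$ bits} if
$\Gamma\vdash s=b+2^kw$ for some term $w$, where $b$ is the numeral of
$s(\ov a)\bmod 2^k$. Every term is known to $0$ bits, and the constants are
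known to any number of bits. The terms known to $k$ bits are closed under
$+$ and $\times$ by the semiring laws, and under $\band$ by $k$ uses of the
digit laws. If $s$ is known to $k$ bits and $c$ is an even numeral, then
$c\times s$ is known to $k+1$ bits.

Hence, if all $x_i$ are known to $k$ bits, the guarded terms $F_i$ are known
to $k+1$ bits, and by $\Gamma$ so are the $x_i$. It follows that $S$ is
known to any number of bits. Write $S(\ov a)=2^j(2c+1)$, and take $k$ with
$2^k>S(\ov a)$. We obtain $\Gamma\vdash 0=2^j(2w'+1)$ for some term $w'$.
The last two digit laws give $\Gamma\vdash 0=1$. Thus the relation separates
accepting machines from rejecting ones.
\end{proof}

\subsection{Decidability over the integers}

Over $\N$, the shared addition defines an order, and distributivity forces
the product to respect it. Over $\Z$, the shared structure is a group, and
we show that the theories only need to exchange linear relations.

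Let $\Sigma_0=\{0,1,+,-\}$. An expansion $A$ of $(\Z;0,1,+,-)$ is a
\emph{component} if it is the ring $\Z$, or if $\Id(A)$ is decidable and the
signature of $A$ has, effectively in $n\geq 2$, a symbol denoting
$\lfloor x/n\rfloor$. Terms of a component can be evaluated at integer
arguments, by searching for the numeral to which they are equal.

\head{Pure tuples.} Let $\mathcal F$ be the algebra of term functions of a
component $A$ in countably many variables. It satisfies $\Id(A)$, and it is
a torsion-free abelian group. Its elements are presented by terms.

\begin{definition}[Pure tuple]
The \emph{pure closure} of a subgroup $L$ of $\mathcal F$ is the set of
elements having a non-zero multiple in $L$. A tuple $\ov u$ is \emph{pure}
if $1,\ov u$ are linearly independent and generate a subgroup equal to its
pure closure.
\end{definition}

\begin{lemma}\label{l:pure}
\begin{enumerate}
\item The empty tuple is pure. If $\ov u$ is pure and the variable $y$ does
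  not occur in it, then $\ov u,y$ is pure.
\item Given a pure tuple $\ov u$ and a term $w$, one can compute a pure
  tuple $\ov u'$ extending $\ov u$ by at most one element, and an expression
  of $w$ as an integer combination of $1,\ov u'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) An integer-valued function with a constant non-zero multiple is an
integer constant, so the empty tuple is pure. The elements $1,\ov u,y$ are
independent, since only the last one depends on $y$. Suppose that
$nw=a+ky$, where $n\neq 0$ and $a$ is an integer combination of $1,\ov u$.
Evaluating at two points that differ only by $1$ in $y$ shows that $n$
divides $k$. Then $n(w-(k/n)y)=a$, and the purity of $\ov u$ applies.

(2) Let $L$ be the pure closure of the subgroup generated by $1,\ov u,w$. It
suffices to compute a finite basis of $L$, together with the coordinates of
these generators. Indeed, the quotient of $L$ by the subgroup generated by
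$1,\ov u$ is then free of rank at most one, and integer linear algebra
extends $1,\ov u$ to a basis of $L$.

For the ring, $L$ is computed from the coefficient vectors of the
polynomials. For another component, view $g=(1,\ov u,w)$ as a function with
values in some $\Z^d$. Let $\Lambda$ be the subgroup generated by its
values. Membership in a given subgroup of $\Z^d$ is a finite conjunction of
linear equations and congruences. Using the divisions, the statement that
all values of $g$ lie in that subgroup is therefore a finite set of
identities, and is decidable. Enumerate values of $g$ until the subgroup
they generate passes this test. This happens because $\Lambda$ is finitely
generated, and it yields a basis $e_1,\ldots,e_q$ of $\Lambda$.

Write $g=\sum_k v_ke_k$. Each function $v_k$ is an integer-valued rational
combination of the coordinates of $g$. It is thus given by a term, using at
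most one division. The values of $(v_1,\ldots,v_q)$ generate $\Z^q$. So the
$v_k$ are independent, and a rational combination of them is integer-valued
only if its coefficients are integers. They therefore form a basis of $L$,
and the $e_k$ give the required coordinates.
\end{proof}

\begin{theorem}\label{t:int}
Let $A_1,\ldots,A_r$ be components whose signatures pairwise intersect in
$\Sigma_0$. Then $E=\Id(A_1)\vee\cdots\vee\Id(A_r)$ is decidable. In
particular, $\Poly_\Z\vee\Lin_\Z$ and $\Poly_\Z\vee\Bit_\Z$ are decidable.
\end{theorem}

\begin{proof}
Let $\mathcal F_i$ be the algebra of term functions of $A_i$. The algorithm
maintains a list $b_1,\ldots,b_n$ of terms of the joint signature. For each
$i$, it also maintains a pure $n$-tuple $\ov u^i$ of $\mathcal F_i$ and a
substitution $\rho_i$, such that $u^i_k\rho_i=b_k$ is in $E$ for all $k$.
Initially $n=0$.

To \emph{insert} an element $w$ of $\mathcal F_i$, apply
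Lemma~\ref{l:pure}(2) to $\ov u^i$ and $w$. If this extends $\ov u^i$ by an
element $v$, put $b_{n+1}=v\rho_i$. Then, for each $j\neq i$, extend
$\ov u^j$ by a fresh variable, which $\rho_j$ sends to $b_{n+1}$. By
Lemma~\ref{l:pure}(1), the invariant is preserved.

Given an equation $s=s'$, we assign an integer vector $[t]$ to each of its
subterms $t$, from the leaves upwards, so that $t=[t]\cdot(1,\ov b)$ is in
$E$. Vectors are padded with zeros when $n$ grows. When a variable is met
for the first time, we append it to $\ov b$, extend every $\ov u^i$ by a
fresh variable which $\rho_i$ sends to it, and give it the corresponding
unit vector. For $t=f(t_1,\ldots,t_m)$ with $f$ a symbol of $A_i$, we insert
\[
w=f\big([t_1]\cdot(1,\ov u^i),\ldots,[t_m]\cdot(1,\ov u^i)\big),
\]
and let $[t]$ be the vector of coordinates of $w$. The algorithm answers yes
iff $[s]=[s']$. In that case $s=s'$ is in $E$.

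Suppose that $[s]\neq[s']$. Continue the construction forever, inserting
every element of every $\mathcal F_i$ in turn. In the limit, $1,\ov u^i$ is a
basis of the group $\mathcal F_i$ for each $i$, and these bases have the same
index set. Use them to identify all the $\mathcal F_i$. The identifications
preserve $\Sigma_0$, and no other symbol is shared. We thus obtain one
algebra whose reduct to the signature of each $A_i$ is isomorphic to
$\mathcal F_i$. It is a model of $E$. Give each variable $x$ the value with
coordinates $[x]$. By induction, each subterm $t$ has the value with
coordinates $[t]$. So $s=s'$ fails in this model.
\end{proof}

\begin{corollary}\label{c:int}
Let $A_1,\ldots,A_r$ be expansions of $(\Z;0,1,+,-)$ whose signatures
pairwise intersect in $\Sigma_0$. Suppose that each is the ring $\Z$ or has
decidable entailment. Then some decidable equational theory contains every
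$\Id(A_i)$ and is true in $\Z$.
\end{corollary}

\begin{proof}
Give each algebra other than the ring its own new symbols for the divisions.
Its identities remain decidable. To see this, replace an innermost new
subterm $\lfloor s/n\rfloor$ by a fresh variable $q$, and consider separately
the hypotheses $s=nq+j$ for $0\leq j<n$. Repeating this turns an identity
into finitely many entailments of $A_i$. Now apply Theorem~\ref{t:int}, and
restrict the join to the original symbols.
\end{proof}

A single law accounts for the difference between $\Z$ and $\N$. Write $x^+$
for $\max(x,0)$.

\begin{corollary}\label{c:sign}
The equational theory generated by $\Poly_\Z\vee\Lin_\Z$ and the law
$(x^+y^+)^+=x^+y^+$ is undecidable.
\end{corollary}

\begin{proof}
In $e_\cD$, replace each variable $x$ by $x^+$ and each $s\monus t$ by
$(s-t)^+$. In any model of the theory, the elements satisfying $x=x^+$ form
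a model of $\Poly_\N\vee\Lin_\N$. So by Lemma~\ref{l:notile}, the translated
equation is in the theory if $\cD$ does not tile the plane. If $\cD$ tiles a
torus, it fails in the ring $A$ of Lemma~\ref{l:torus}. That ring is a model
of the theory, by the same verification as for $R$.
\end{proof}

\section{Using Several Procedures}

We now state what these results mean for a type-checker. Take a type theory
with a type $\nat$ and terms for the arithmetic operations. Let $\word$ be a
variable standing for a family of types indexed by $\nat$. Say that an
equation $s=t$ \emph{needs no cast} if
\[
\lambda w:\word\,s.\ w\quad\text{has type}\quad\word\,s\to\word\,t
\]
in the context declaring $\word$ and the variables of $s$ and $t$. Say that
the type theory \emph{builds in} $E$ if the equations that need no cast form
an equational theory containing $E$. This is the situation whenever
conversion contains $E$, is a congruence stable under substitution, and
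compares applications of a variable argument by argument.

\head{With natural indices.} Appending words adds their lengths, repeating a
word multiplies its length, and dropping a prefix subtracts from it with
truncation. A library of dependent words thus calls for both $\Poly_\N$ and
$\Lin_\N$.

\begin{example}
If both are built in, then $(n\bmod 2)\times(n\bmod 2)=n\bmod 2$ needs no
cast, by Lemma~\ref{l:bits}. Neither procedure accepts this equation once the
subterms foreign to it are replaced by variables. Our derivation uses
products that do not occur in it.
\end{example}

Theorems~\ref{t:lin} and~\ref{t:bit} immediately give the following.

\begin{corollary}
If the equations that need no cast are exactly those of
$\Poly_\N\vee\Lin_\N$, then type-checking is undecidable. If a type theory
builds in both $\Poly_\N$ and $\Bit_\N$, then either type-checking is
undecidable or $0=1$ needs no cast.
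\end{corollary}

The second statement assumes nothing about the other features of the type
theory, or about the way the procedures are connected. A derivation in the
join can still be checked step by step, so it is a valid certificate. But its
size has no computable bound in terms of the equation, since the join would
otherwise be decidable.

\head{With integer indices.} The algorithm of Theorem~\ref{t:int} can serve
as the single first-order procedure of a calculus that does not pass
hypotheses to it. A further component can be added without changing the
others, provided it shares only $\Sigma_0$ with them. The price is that facts
linking products to signs need explicit proofs. By Corollary~\ref{c:sign},
one cannot simply add the law that products of non-negative numbers are
non-negative.

\section{Conclusion}

For arithmetic, the possibility of an incremental kernel depends on what the
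procedures share. Over the natural numbers, the join of polynomial and linear
arithmetic is undecidable, and polynomial and bitwise arithmetic have no
common consistent decidable extension. Over the integers, procedures that
share only $0,1,+,-$ can be combined as in Corollary~\ref{c:int}, as long as
hypotheses are kept out of conversion. These results do not affect the
meta-theory of calculi built over one decidable theory. They limit the ways
in which that theory can be assembled.

We have not settled whether $\Poly_\N\vee\Lin_\N$, without bitwise
operations, has a consistent decidable extension. One consistent extension
consists of the identities true in all models of open induction. The failure
of an identity in such a model is a Diophantine condition. So a proof that no
decidable extension exists would show that one cannot decide which
Diophantine equations are solvable in some model of open induction. That
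question goes back to Shepherdson \cite{shepherdson} and is, to our
knowledge, still open; see \cite{jerabek} for related results.

\begin{thebibliography}{99}\small

\bibitem{bt02} F. Baader and C. Tinelli. Deciding the word problem in the
union of equational theories. \emph{Information and Computation} 178, 2002.

\bibitem{bjs07} F. Blanqui, J.-P. Jouannaud and P.-Y. Strub. Building
decision procedures in the Calculus of Inductive Constructions. \emph{CSL},
2007. arXiv:0707.1266.

\bibitem{bjs08} F. Blanqui, J.-P. Jouannaud and P.-Y. Strub. From formal
proofs to mathematical proofs: a safe, incremental way for building in
first-order decision procedures. \emph{IFIP TCS}, 2008. arXiv:0804.3762.

\bibitem{bgnrz} M. P. Bonacina, S. Ghilardi, E. Nicolini, S. Ranise and
D. Zucchelli. Decidability and undecidability results for Nelson-Oppen and
rewrite-based decision procedures. \emph{IJCAR}, 2006.

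\bibitem{buchi} J. R. B\"uchi. Weak second-order arithmetic and finite
automata. \emph{Z. Math. Logik Grundlagen Math.} 6, 1960.

\bibitem{ghilardi} S. Ghilardi. Model-theoretic methods in combined
constraint satisfiability. \emph{J. Automated Reasoning} 33, 2004.

\bibitem{gk72} Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the
domino problem. \emph{Siberian Math. J.} 13, 1972.

\bibitem{jerabek} E. Je\v{r}\'abek. Division by zero. \emph{Archive for
Mathematical Logic} 55, 2016.

\bibitem{jo10} A. Je\.z and A. Okhotin. Conjunctive grammars over a unary
alphabet: undecidability and unbounded growth. \emph{Theory of Computing
Systems} 46, 2010.

\bibitem{jm84} J. P. Jones and Yu. Matiyasevich. Register machine proof of
the theorem on exponential Diophantine representation of enumerable sets.
\emph{J. Symbolic Logic} 49, 1984.

\bibitem{js17} J.-P. Jouannaud and P.-Y. Strub. Coq without type casts: a
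complete proof of Coq Modulo Theory. \emph{LPAR}, 2017.

\bibitem{knudstorp} S. B. Knudstorp. Relevant S is undecidable. \emph{LICS},
2024.

\bibitem{knss} \'A. Kurucz, I. N\'emeti, I. Sain and A. Simon. Decidable and
undecidable logics with a binary modality. \emph{J. Logic, Language and
Information} 4, 1995.

\bibitem{mat70} Yu. Matiyasevich. Enumerable sets are Diophantine.
\emph{Soviet Math. Doklady} 11, 1970.

\bibitem{no79} G. Nelson and D. C. Oppen. Simplification by cooperating
decision procedures. \emph{ACM TOPLAS} 1, 1979.

\bibitem{nrr09} E. Nicolini, C. Ringeissen and M. Rusinowitch. Combinable
extensions of abelian groups. \emph{CADE}, 2009.

\bibitem{pigozzi} D. Pigozzi. The join of equational theories.
\emph{Colloquium Mathematicum} 30, 1974.

\bibitem{rm73} R. Routley and R. K. Meyer. The semantics of entailment. In
\emph{Truth, Syntax and Modality}, North-Holland, 1973.

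\bibitem{shepherdson} J. C. Shepherdson. A non-standard model for a free
variable fragment of number theory. \emph{Bull. Acad. Polon. Sci.} 12, 1964.

\bibitem{strub10} P.-Y. Strub. Coq Modulo Theory. \emph{CSL}, 2010.

\bibitem{tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra
and Geometry}. University of California Press, 1951.

\bibitem{tpz26} G. V. Toledo, B. Przybocki and Y. Zohar. Bringing closure to
theory combination properties. arXiv:2605.30762, 2026.

\end{thebibliography}

\end{document}
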